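\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{$k$NN Attention as a Median: A Short Proof of the Multiplicative Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest-neighbor index lets a Transformer avoid comparing every query with every key. \citet{haris} stated that an efficient index yields an entrywise multiplicative approximation of self-attention in sub-quadratic time. We prove this guarantee from one identity: for non-negative values, each output of self-attention is the median of a ratio of two random maxima, and each maximum is one nearest-neighbor query. The law of the relative error does not depend on the input, so the proof needs no variance bound, no sampler and no bound on the values. The original statement needs a correction, since it cannot hold for negative outputs and its algorithm fails on small ones. Our estimator achieves the stated inequality for all non-negative values and extends to signed values. The same identity gives a short analysis of the original algorithm and sharper bounds for the attention gradients.
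\end{abstract}

\section{Introduction}
Self-attention \citep{vaswani} scores every pair of tokens, and this quadratic cost limits the context length of Transformers. Under standard complexity hypotheses, the cost cannot be avoided on all inputs, even approximately \citep{alman,haverbeck}. \emph{$k$NN Attention} hands the hard part to a search index, which finds the $k$ keys having the largest inner products with a query. The theoretical question is how well attention can be approximated once such an index is available.

\citet{haris} approached this question by writing each output as an expectation under a softmax distribution. That argument samples by the Gumbel-max trick, speeds up the sampler with the lazy method of \citet{mussmann17}, and bounds its cost through the Gumbel moment generating function. A variance bound and median-of-means then control the error. More recently, \citet{zharkov} appended one random coordinate to each key, so that a single query returns a priority sample. Their analysis uses the variance bound for priority sampling and then controls a quotient of two estimates. It gives additive error, with one index and $O(\varepsilon^{-2})$ retrieved keys. \citet{li} analyzes a related threshold sampler with Bernstein inequalities.

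In this work, we treat the quotient as a single random variable and compute its law exactly. The ingredients are known. Estimating a sum by an extremum of exponential variables is due to \citet{cohen}, and estimating a scale by a sample median is standard in stable sketching \citep{indyk}. The closest antecedent is \citet{mussmann16}, who store Gumbel noise in an inner product index in order to estimate partition functions. Our one-coordinate lift has the same form as that of \citet{zharkov}, and \citet{zandieh} also encode weights in an extra coordinate. Our contribution is the short proof obtained by combining them.

\paragraph{Notation}
Let $Q,K,V\in\mathbb{R}^{n\times d}$, and let $q_i$ and $k_s$ be the rows of $Q$ and $K$. Define
\[
W_{is}=\exp(q_i^Tk_s),\qquad Z_i=\sum_{s=1}^nW_{is},\qquad P_{is}=W_{is}/Z_i,\qquad O=PV,\qquad \overline{O}=P|V|.
\]
Thus $O$ is the attention output, and $\overline O=O$ when $V\ge0$. Absolute values, inequalities, quotients, medians, the product $\circ$ and the parts $x^{\pm}=\max(\pm x,0)$ are taken entrywise. We write $\|\cdot\|_\infty$ for the largest absolute entry, and $\widetilde O$ suppresses polylogarithmic factors. Throughout, $\varepsilon,\delta\in(0,1)$. Real arithmetic, $\exp$, $\ln$ and drawing a uniform random number each have unit cost.

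Let $T_k\ge nd$ be the time needed to build an index on at most $n$ points of dimension at most $d+1$ and to answer $n$ top-$k$ inner product queries. Like \citet[Section 2.2.1]{haris}, we treat the index as a black box. Claims of sub-quadratic cost are made under that paper's assumption of an \emph{efficient} index, whose construction is near-linear and whose query time is close to $k$, so that $T_k=\widetilde O(ndk)$. The one result quoted in our main proof is the following.

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
Let $X$ be the average of $m$ independent random variables with values in an interval of length $L$, and let $\gamma>0$. Each of the events $X-\mathbb{E}X\ge\gamma L$ and $X-\mathbb{E}X\le-\gamma L$ has probability at most $e^{-2m\gamma^2}$. In particular, if $m$ independent events each have probability at most $\frac12-\gamma$, then at least half of them occur with probability at most $e^{-2m\gamma^2}$.
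\end{lemma}

\subsection{Our Contributions}
\subsubsection{A Short Proof for $k$NN Attention}
Theorem 2 of \citet{haris}\footnote{All references to that paper follow the arXiv version.} assumes $\|V\|_\infty=O(\log n)$. It asserts that median-of-means with lazy Gumbel sampling and $k=\sqrt n$ achieves
\begin{equation}\label{eq:goal}
|\widehat O_{ij}-O_{ij}|\le\varepsilon O_{ij}
\end{equation}
for all $(i,j)$, with probability at least $1-\delta$, in sub-quadratic time and space. Read literally, this is false for two reasons.
\begin{itemize}
\item No estimate satisfies \eqref{eq:goal} when $O_{ij}<0$. The variance bound $\|V\|_\infty O_{ij}$ in the original proof presupposes $V\ge0$.
\item Even for $V\ge0$, the original sample count omits a factor $1/O_{ij}$. Take $d=1$, $Q=K=0$ and $V=(1,0,\dots,0)^T$, so that $O_{i1}=1/n$. With probability at least $1-N/n$, all of $N$ sampled values are zero, and so is their median-of-means. Each sample costs $\Omega(\sqrt n)$, so sub-quadratic time forces $N=o(\sqrt n)$.
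\end{itemize}
The second problem comes from the estimator, and changing the estimator removes it. Our main theorem gives \eqref{eq:goal} for every $V\ge0$, with no upper bound on $V$ and no lower bound on $O$.

\begin{theorem}\label{thm:main}
For all $Q,K,V\in\mathbb{R}^{n\times d}$, with probability at least $1-\delta$, the output of Algorithm \ref{alg:main} satisfies
\[
|\widehat O_{ij}-O_{ij}|\le\varepsilon\overline O_{ij}\qquad\text{for all }(i,j)\in[n]\times[d].
\]
For $V\ge0$ this is \eqref{eq:goal}. With $m=O(\varepsilon^{-2}\log(4nd/\delta))$, the algorithm takes time $O(dmT_1)$ and stores $O(nd+nm)$ numbers and one index at a time.
\end{theorem}

With an efficient index, the time and space are $\widetilde O(nd^2\varepsilon^{-2}\log(2/\delta))$. The bound stated by Haris has $dn^{3/2}$ in place of $nd^2$, so ours is at least as good whenever that bound is sub-quadratic. We need only $k=1$, which a query with $k=\sqrt n$ also supplies. Sections \ref{sec:median} and \ref{sec:proof} contain the whole proof.

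We also prove the corrected guarantee for the original algorithm, which uses a single index on unperturbed keys.

\begin{theorem}\label{thm:original}
Let $\|V\|_\infty\le B$ with $B\ge1$. Run Algorithm 2 of \citet{haris} with $k=\lceil\sqrt n\rceil$ and $N=O(B\varepsilon^{-2}\log(2nd/\delta))$ samples per entry. With probability at least $1-\delta$,
\[
|\widehat O_{ij}-O_{ij}|\le\varepsilon\,\overline O_{ij}^{\,1/2}\qquad\text{for all }(i,j)\in[n]\times[d].
\]
The expected cost is $T_k$ plus $\widetilde O(dn^{3/2}N)$ arithmetic operations and evaluations of scores $q_i^Tk_s$.
\end{theorem}

For $B=O(\log n)$ this is the original sample count, and it gives \eqref{eq:goal} when $V\ge0$ and $O_{ij}\ge1$. For signed $V$ and $0<\lambda\le1$, replacing $\varepsilon$ by $\varepsilon\lambda/\sqrt B$ gives \eqref{eq:goal} at every entry with $O_{ij}\ge\lambda$. Neither theorem promises relative error at an entry where signed values almost cancel.

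\subsubsection{The Backward Pass as a Corollary}
Theorem 3 of \citet{haris} approximates the gradients within $O(\varepsilon n\cdot\mathrm{polylog}(n))$, for polylogarithmic dimension and entries, by simulating Markov chains. We obtain it by exchanging the roles of queries and keys in Algorithm \ref{alg:main}. For a differentiable scalar loss $\phi(O)$, write $D^X=\partial\phi/\partial X$. Let $\pi_s=\sum_iP_{is}$, which is at most $n$ and averages to $1$ over $s$.

\begin{theorem}\label{thm:grad}
Let the entries of $Q,K,V,D^O$ be at most $B\ge1$ in absolute value. In time $O(d^4B^6\varepsilon^{-2}\log(2nd/\delta)\,T_1)$ one can compute estimates that, with probability at least $1-\delta$, satisfy for all $i,s,j$
\[
|\widehat D^Q_{ij}-D^Q_{ij}|\le\varepsilon,\qquad
|\widehat D^K_{sj}-D^K_{sj}|\le\varepsilon\pi_s,\qquad
|\widehat D^V_{sj}-D^V_{sj}|\le\varepsilon\,(P^T|D^O|)_{sj}\le\varepsilon B\pi_s .
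\]
\end{theorem}

\section{$k$NN Attention from a Ratio of Maxima}

\subsection{Reformulating Self-Attention as a Median}\label{sec:median}
A standard exponential variable $E$ has $\Pr[E\ge x]=e^{-x}$ for $x\ge0$. Everything below rests on one classical computation.

\begin{lemma}[Ratio of Maxima]\label{lem:ratio}
Let $(a_s)$ and $(a'_s)$ be finite lists of non-negative numbers with positive sums $A$ and $A'$. Let $M=\max_s a_s/E_s$ and $M'=\max_s a'_s/E'_s$, where all the $E_s$ and $E'_s$ are independent standard exponentials. Then
\[
\Pr[M>tM']=\frac{A}{A+tA'}\qquad\text{for every }t>0.
\]
\end{lemma}
\begin{proof}
For $x>0$ we have $\Pr[M\le x]=\prod_se^{-a_s/x}=e^{-A/x}$, and likewise for $M'$. Hence $(M,M')$ has the law of $(A/E,A'/E')$ for independent standard exponentials $E,E'$. The probability in question is
\[
\Pr[E'>(tA'/A)E]=\int_0^\infty e^{-(tA'/A)x}e^{-x}\,dx=\frac{A}{A+tA'}.\qedhere
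\]
\end{proof}

Fix a query $i$ and a non-zero vector $v\ge0$ in $\mathbb{R}^n$. Take $a_s=W_{is}v_s$ and $a'_s=W_{is}$, so that $A/A'=(Pv)_i$. By the lemma, the ratio
\begin{equation}\label{eq:law}
R_i=\frac{\max_sW_{is}v_s/E_s}{\max_sW_{is}/E'_s}
\qquad\text{satisfies}\qquad
\Pr\big[R_i>t\,(Pv)_i\big]=\frac1{1+t}\quad\text{for all }t>0.
\end{equation}
So the attention output $(Pv)_i$ is the median of $R_i$, and the law of the relative error is the same for all inputs.

\subsection{Computing the Median with an Index}\label{sec:proof}
Each maximum in \eqref{eq:law} is a top-$1$ inner product query, because for $v_s>0$
\begin{equation}\label{eq:lift}
\ln\big(W_{is}v_s/E_s\big)=\big\langle\,(q_i,\,1),\ (k_s,\,\ln(v_s/E_s))\,\big\rangle .
\end{equation}
The second vector does not depend on $i$, so one index serves all $n$ queries.\footnote{For a Euclidean index, use the reduction of \citet{neyshabur}, as Haris does. Append $(L^2-\|y\|^2)^{1/2}$ to each point $y$, where $L$ is the largest norm of a point, and append $0$ to each query $x$. The squared distance becomes $\|x\|^2+L^2-2x^Ty$.}

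\begin{algorithm}[h]
\caption{$k$NN Attention by Medians}\label{alg:main}
\begin{algorithmic}[1]
\State $m\gets$ the least odd integer that is at least $18\varepsilon^{-2}\ln(4nd/\delta)$
\Procedure{Max}{$v$}
\State Draw fresh standard exponentials $E_s$, and index the points $(k_s,\ln(v_s/E_s))$ with $v_s>0$.
\State \Return the vector whose $i$-th entry is $\exp(\text{the largest inner product with }(q_i,1))$
\EndProcedure
\Procedure{Attend}{$v$}
\State \textbf{if} $v=0$ \textbf{then return} $0$
\State \Return the median of $m$ independent copies of $\textsc{Max}(v)/\textsc{Max}(1^n)$
\EndProcedure
\State \textbf{Output:} $\widehat O_{:,j}\gets\textsc{Attend}(V^+_{:,j})-\textsc{Attend}(V^-_{:,j})$ for each $j\in[d]$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textsc{Attend} is exact on $v=0$, so fix a non-zero $v\ge0$ and a query $i$. By \eqref{eq:lift}, entry $i$ of $\textsc{Attend}(v)$ is the median of $m$ independent copies of $R_i$. By \eqref{eq:law},
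\[
\Pr\big[R_i>(1+\varepsilon)(Pv)_i\big]=\frac1{2+\varepsilon}\le\frac12-\frac\varepsilon6,
\qquad
\Pr\big[R_i<(1-\varepsilon)(Pv)_i\big]=\frac{1-\varepsilon}{2-\varepsilon}\le\frac12-\frac\varepsilon6 .
\]
The median lies outside $(1\pm\varepsilon)(Pv)_i$ only if one of these two events occurs for at least half of the copies. By Lemma \ref{lem:hoeffding}, this has probability at most $2e^{-m\varepsilon^2/18}\le\delta/(2nd)$. There are at most $2nd$ medians, so with probability at least $1-\delta$ all of them are accurate, and then
\[
|\widehat O-O|\le\varepsilon PV^++\varepsilon PV^-=\varepsilon\overline O .
\]
The algorithm makes at most $4dm$ calls to \textsc{Max}. Each takes time $O(T_1)$, after which its index is discarded. Each call to \textsc{Attend} stores $nm$ ratios and selects their medians in linear time.
\end{proof}

\begin{remark}[Inexact search]
Suppose the index only returns an inner product within $\tau$ of the largest. Every ratio, and hence every median, then changes by a factor in $[e^{-\tau},e^\tau]$. So Theorem \ref{thm:main} holds with error $((1+\varepsilon)e^\tau-1)\overline O_{ij}$.
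\end{remark}

\subsection{Lazy Gumbel Sampling without Generating Functions}\label{sec:lazy}
This subsection analyzes the original algorithm and is not needed for Theorem \ref{thm:main}. We allow approximate top-$k$ sets, as in the hashing variant of \citet[Appendix C]{haris}. Let $z_1,\dots,z_n$ be scores, and let $S$ be a set of $k$ indices such that $z_s\le\min_{r\in S}z_r+c$ for all $s\notin S$. An exact index gives $c=0$. Let $G_s=-\ln E_s$ be independent Gumbel variables.

The lazy routine of \citet{mussmann17} draws $G_r$ for $r\in S$ and sets the cutoff
\[
b=\max_{r\in S}(z_r+G_r)-\min_{r\in S}z_r-c .
\]
It then generates only the set $U=\{s\notin S:G_s>b\}$ and the noise on $U$, and maximizes $z_s+G_s$ over $S\cup U$. Given $b$, membership in $U$ is decided by independent coins of equal bias. Skipping geometrically from one success to the next, the routine takes $\widetilde O(k+|U|)$ operations and score evaluations.

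\begin{lemma}\label{lem:lazy}
The lazy routine maximizes $z_s+G_s$ over all of $[n]$. The maximizer is $s$ with probability $e^{z_s}/\sum_re^{z_r}$, and $\mathbb{E}|U|\le e^cn/k$.
\end{lemma}
\begin{proof}
A skipped index has $z_s+G_s\le\min_{r\in S}z_r+c+b=\max_{r\in S}(z_r+G_r)$, which proves the first claim. The second is Lemma \ref{lem:ratio} with $t=1$, applied to the lists $(e^{z_s})$ and $(e^{z_r})_{r\ne s}$. For the third, note that $b\ge\max_{r\in S}G_r-c$. Thus $s\in U$ implies $e^c/E_s>\max_{r\in S}1/E_r$, and by Lemma \ref{lem:ratio} this has probability $e^c/(e^c+k)$.
\end{proof}

For $c=0$ the last step is just symmetry: an outside key is examined only if its noise is the largest of $k+1$ independent draws.

\begin{proof}[Proof of Theorem \ref{thm:original}]
For entry $(i,j)$, the algorithm repeatedly runs the lazy routine on $z_s=q_i^Tk_s$ and records $V_{sj}$ at the maximizer. It returns the median of the means of groups of these values. By Lemma \ref{lem:lazy}, each value has expected cost $\widetilde O(\sqrt n)$, mean $O_{ij}$, and variance at most $\sum_sP_{is}V_{sj}^2\le B\overline O_{ij}$. By Chebyshev's inequality, the mean of $\lceil4B/\varepsilon^2\rceil$ values errs by more than $\varepsilon\overline O_{ij}^{\,1/2}$ with probability at most $1/4$. Take an odd number $g\ge8\ln(nd/\delta)$ of groups. By Lemma \ref{lem:hoeffding}, their median errs by that much with probability at most $e^{-g/8}\le\delta/(nd)$. A union bound finishes the proof.
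\end{proof}

\begin{remark}[The full guarantee with $k=\sqrt n$]
The lazy routine can also compute each entry of $\textsc{Max}(v)$, using the scores $z_s=q_i^Tk_s+\ln v_s$ on the support of $v$. A support smaller than $k$ is scanned in full. The noise is then drawn separately for each query, which does not affect the proof of Theorem \ref{thm:main}. Its guarantee therefore also holds with $k=\lceil\sqrt n\rceil$, at most $2d+1$ noise-free indices on the points $(k_s,\ln v_s)$, and any constant search error $c$. The expected additional cost is $\widetilde O(dn^{3/2}m)$ operations and score evaluations.
\end{remark}

\section{Estimating the Attention Gradients}
Algorithm \ref{alg:main} multiplies a vector by $P$. The gradients also require multiplication by $P^T$.

\begin{lemma}\label{lem:products}
Let $x\in\mathbb{R}^n$ and $\eta\in(0,1)$. In time $O(\eta^{-2}\log(2n/\delta)\,T_1)$, and with probability at least $1-\delta$, we can estimate $Px$ within $\eta P|x|$ and $P^Tx$ within $\eta P^T|x|$.
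\end{lemma}
\begin{proof}
The first claim is the proof of Theorem \ref{thm:main} for a single column. Now replace the denominator $\textsc{Max}(1^n)$ by $1/E'$, for one fresh exponential $E'$. This is the case $A'=1$ of Lemma \ref{lem:ratio}, so the same proof estimates $Wy$ within $\alpha W|y|$ for any $y\in\mathbb{R}^n$, where we take $\alpha=\eta/3$. Exchanging $Q$ and $K$ does the same for $W^T$.

First estimate $Z=W1^n$ by $\widehat Z$. Then estimate $W^Ty$ for $y=x/\widehat Z$, with fresh randomness. If both steps succeed, then $|y-x/Z|\le\alpha|y|$ and $|y|\le|x|/((1-\alpha)Z)$. Since $P^Tx=W^T(x/Z)$, the total error is at most
\[
2\alpha W^T|y|\le\frac{2\alpha}{1-\alpha}P^T|x|\le\eta P^T|x|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
With $z_{is}=q_i^Tk_s$, differentiating the softmax gives $\partial O_{i\ell}/\partial z_{is}=P_{is}(V_{s\ell}-O_{i\ell})$. The chain rule then gives $D^V=P^TD^O$ and
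\begin{align*}
D^Q_{:,j}&=\sum_{\ell=1}^d\Big[D^O_{:,\ell}\circ P(V_{:,\ell}\circ K_{:,j})-D^O_{:,\ell}\circ O_{:,\ell}\circ(PK_{:,j})\Big],\\
D^K_{:,j}&=\sum_{\ell=1}^d\Big[V_{:,\ell}\circ P^T(D^O_{:,\ell}\circ Q_{:,j})-P^T(O_{:,\ell}\circ D^O_{:,\ell}\circ Q_{:,j})\Big].
\end{align*}
Set $\eta=\varepsilon/(3dB^3)$. Estimate $O$ within $\eta B$ by Lemma \ref{lem:products}, and clip the result to $[-B,B]$, which does not increase the error. Substitute this estimate for $O$, and evaluate every product with $P$ or $P^T$ by Lemma \ref{lem:products}. There are $O(d^2)$ calls in all. We give each fresh randomness and an equal share of the failure probability $\delta$, which yields the stated time.

Suppose all calls succeed. The bound for $D^V$ is immediate. Each bracket above has three sources of error: its two products and the substitution for $O$. Each contributes at most $\eta B^3$ to an entry of $D^Q$, and at most $\eta B^3\pi_s$ to an entry in row $s$ of $D^K$. Summing over $\ell$ gives $\varepsilon$ and $\varepsilon\pi_s$.
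\end{proof}

\begin{remark}[$D^V$ without an index]
The original estimate of $D^V$ needs neither an index nor bounded entries, and this too has a short proof. For a non-zero column $x=D^O_{:,j}$, draw $i$ with probability $|x_i|/\|x\|_1$ and compute $\|x\|_1\operatorname{sign}(x_i)P_{i,:}$ exactly, in time $O(nd)$. This vector has mean $P^Tx$ and entries bounded by $\|x\|_1$ in absolute value. By Lemma \ref{lem:hoeffding}, averaging $\lceil2\varepsilon^{-2}\ln(2nd/\delta)\rceil$ draws per column gives error at most $\varepsilon\|x\|_1$ in every entry, with probability at least $1-\delta$. This is at most the error $\varepsilon\sum_ix_i+2\varepsilon n\max_ix_i^-$ in Theorem 10 of \citet{haris}.
\end{remark}

\section{Conclusion}
Viewing self-attention as a median reduces its multiplicative approximation to one integral and Hoeffding's inequality. The same integral accounts for the correctness and cost of lazy Gumbel sampling, and exchanging queries with keys gives the gradients. The price of the simplest version is that it builds $O(d\varepsilon^{-2}\log(4nd/\delta))$ indices in turn, whereas \citet{zharkov} obtain additive error from one. We have not studied how this trade-off behaves with practical indices.

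\end{document}
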